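\documentclass{article}
\usepackage{fullpage}
\usepackage{amsfonts,amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\gap}{\textsc{GapSat}}
\def\pr{{\rm Pr}}

\title{The Computational Price of the Splitting Index}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The splitting index tells us how many labels an active learner needs when computation is free. We show that
efficient learners can miss this bound by nearly the largest possible amount, even for monotone disjunctions and
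linear separators with no noise. In $d$ dimensions there are distributions on which $O(d\log(d/\epsilon))$ labels
suffice for error $\epsilon$. Yet under non-uniform Gap-ETH, learning them in time $T\le 2^{cd}$ takes
$\Omega(d/(\epsilon\log T))$ labels, which is within a factor $O(\log T)$ of passive learning. Under a cryptographic
assumption, we also show that efficient online learning of linear separators on a known pool $X$ takes
$\exp((d\log|X|)^{\Omega(1)})$ mistakes. Thus the guarantee of diameter-based active learning can be strengthened
neither from average diameter to error, nor, by a choice of prior, from prior mass to VC dimension.
\end{abstract}

\section{Introduction}

An active learner sees unlabeled data for free and pays for each label it requests. How much it can save over
random sampling depends on the hypothesis class and on the data distribution. Dasgupta~\cite{das05} captured this
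dependence in one quantity, the \emph{splitting index} $\rho$. For a class of VC dimension $d$, about
$(d/\rho)\log^2(1/\epsilon)$ labels are enough to learn any target to error $\epsilon$, and about $1/\rho$ are
necessary. A passive learner may need $d/\epsilon$ labels, so the savings can be exponential.

The algorithm behind this bound works with a cover of the hypothesis class and takes time exponential in $d$. Tosh
and Dasgupta~\cite{td17} asked for an efficient replacement and proposed diameter-based active learning (DBAL),
which needs only a sampler for a prior $\pi$ restricted to the version space. Their guarantee differs from the
original in two ways. It bounds the \emph{average} diameter of the version space, which need not make the error
small for a given target $h^*$. And it pays $\log(1/\pi(h^*))$ where the original pays $d$. This leaves the main
question open: for the standard classes of learning theory, can an efficient algorithm achieve the splitting index
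bound itself?

We show that the answer is no, for monotone disjunctions and for homogeneous linear separators. In both classes it
is easy to find a consistent hypothesis and to sample from a suitable prior on the version space. We construct
distributions on which an unrestricted learner needs only $2d$ labels for disjunctions, and $O(d\log(d/\epsilon))$
for linear separators, whatever the target. On the same distributions, a learner with running time $T$ needs
\[ \Omega\left(\frac{d}{\epsilon\log T}\right) \]
labels, for every $T$ between $d/\epsilon$ and $2^{cd}$ (Theorem~\ref{thm:main}). This holds even if the learner is
told the distribution and may output any classifier. Since $O(d/\epsilon)$ random labels always suffice in polynomial
time, an efficient learner saves at most a logarithmic factor by being active. To use $o(1/\epsilon)$ labels it
must, like the original algorithm, spend time exponential in $d$.

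The construction has four ingredients.
\begin{itemize}
\item The data is divided into about $1/\epsilon$ blocks, each of which encodes a Boolean formula.
\item After a few queries, either the target can be learned outright, or it agrees with a fixed classifier on all
blocks but one.
\item In the second case, the disagreement within that block is significant only if its formula is nearly
satisfiable. Just one formula is, so an unrestricted learner inspects one block.
\item An efficient learner cannot tell which block matters, and must inspect a constant fraction of them.
\end{itemize}
The main work is in the second step, which has to handle every hypothesis in the class without giving away the
block.

We then turn to the factor $\log(1/\pi(h^*))$. For linear separators on a pool $X$, the uniform prior on labelings
of $X$ makes it $O(d\log|X|)$, whereas under a Gaussian prior it depends on the margin and can be far larger. We
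show that no efficiently samplable prior comes within a polynomial of the uniform one (Corollary~\ref{cor:prior}).
This follows from an exponential gap between efficient and unrestricted mistake bounds for linear separators on a
known pool (Theorem~\ref{thm:online}).

Both results are conditional. The first assumes the gap exponential time hypothesis for circuits, and a version
with $d^{1-\eta}/\epsilon$ labels needs only $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. The second assumes that noisy
polynomial interpolation is hard, in a parameter range that has received much less scrutiny.

\section{Related work}

Three lines of work bear on our results.

The first seeks efficient versions of aggressive querying. Query-by-committee~\cite{fsst97}, greedy
splitting~\cite{das04} and DBAL~\cite{td17} all rely on a prior. Gonen, Sabato and Shalev-Shwartz~\cite{gss13}
implement the greedy rule for linear separators, with a competitive ratio that depends on the dimension and the
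margin. Their benchmark is the cost of labeling an entire pool, which can be much larger than the cost of reaching
error $\epsilon$. Margin-based methods achieve exponential savings efficiently when the distribution is
log-concave~\cite{bl13}. Theorem~\ref{thm:main} shows that a good splitting index cannot take the place of such a
distributional assumption.

The second studies the hardness of finding a good strategy when the class is listed explicitly. The exact problem
is NP-hard~\cite{hr76}, and Li, Liang and Mussmann~\cite{llm20} discuss its approximability. Closest to our setting,
Price and Zhou~\cite{pz23} give a learner that runs in time polynomial in $|\HH|$ and is within a factor
$O(\log|\HH|)$ of optimal. They show that this factor is NP-hard to improve when the failure probability is very
small, and they ask whether structured classes allow faster algorithms. The gaps in this line of work are at most
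logarithmic in $|\HH|$, and so about $d$ for our classes. Ours can be exponential in $d$.

The third separates efficient from unrestricted online learning. Blum~\cite{blum94} did so for a class built from
pseudorandom functions, over an exponentially large domain. For pools known in advance, Attias, Hanneke and
Ramaswami~\cite{ahr25} and Wu~\cite{wu26} prove lower bounds against learners that reach an unknown class through
an optimization oracle. For linear separators, cutting plane methods make a number of mistakes polynomial in the
dimension and the bit length of the points~\cite{mt94}. Theorem~\ref{thm:online} shows that an efficient learner
cannot replace the bit length by $\log|X|$.

We borrow several tools. The encoding of a formula by its accepting local views comes from~\cite{fglss96}.
Lemma~\ref{lem:minimax} is the minimax argument familiar from the hard-core lemma~\cite{imp95}. The probes in
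Section~\ref{sec:linear} are weighted comparisons, similar to those of Kane, Lovett and Moran~\cite{klm18}.

\section{Preliminaries}

We consider two classes $\HH$. A \emph{monotone disjunction} is given by a set $I\subseteq[d]$, and labels a point
$x\subseteq[d]$ positive when $x\cap I\ne\emptyset$. A \emph{linear separator} is given by $w\in\R^d$, and labels
$x\in\R^d$ positive when $\ip{w}{x}\ge0$. Both classes have VC dimension $d$. The distance between two classifiers
under a distribution $\D$ is $\pr_{x\sim\D}(h(x)\ne h'(x))$. Labels come from a target $h^*\in\HH$, and the error
of a classifier is its distance to $h^*$. Logarithms are in base two.

\subsection{Splitting and Average Diameter}

An \emph{edge} is a pair of hypotheses, and its length is their distance. A label for $x$ \emph{keeps} an edge if
both endpoints give $x$ that label. The point $x$ \emph{$\rho$-splits} a finite set of edges $E$ if each of its two
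labels keeps at most $(1-\rho)|E|$ of them. The class has \emph{splitting index} $(\rho,\epsilon,\tau)$ if every
finite set of edges longer than $\epsilon$ is $\rho$-split by a set of points of mass at least $\tau$.

The \emph{average diameter} $\Phi(V)$ of a version space $V$ is the expected distance between two independent draws
from $\pi|_V$, the prior conditioned on $V$. Under splitting index $(\rho,\epsilon/4,\tau)$, DBAL reaches
$\Phi(V)\le\epsilon$ with
\begin{equation}\label{eq:dbal}
O\left(\frac{\log(1/\epsilon)}{\rho}\left(\log\frac1\epsilon+\log\frac1{\pi(h^*)}\right)\right)
\end{equation}
labels~\cite{td17}. To conclude that the error is small, that paper uses the stronger condition
$\Phi(V)\le\epsilon\,\pi|_V(h^*)$, whose right side can be exponentially small.

\subsection{Distributions That Are Easy to Learn}

Call $\D$ \emph{$(Q,\epsilon,\tau)$-easy} if there is a deterministic strategy that makes at most $Q$ queries, all
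to points of mass at least $\tau$, such that any two hypotheses in $\HH$ giving the same answers are within
distance $\epsilon$. Such a strategy learns every target to error $\epsilon$, and all the points it might query are
likely to appear in an unlabeled sample of size $O((1/\tau)\log(1/\tau))$. The next lemma is the lower bound
argument of~\cite{das05}, read in reverse.

\begin{lemma}\label{lem:split}
If $\D$ is $(Q,\epsilon,\tau)$-easy, then $\HH$ has splitting index $(1/Q,\epsilon,\tau)$.
\end{lemma}
\begin{proof}
Let $E$ be a nonempty finite set of edges longer than $\epsilon$, and suppose that no point of mass at least $\tau$
$(1/Q)$-splits it. Then each query of the strategy has an answer that keeps all but fewer than $|E|/Q$ edges of $E$.
Give these answers. Some edge is kept by all of them, so its endpoints are within distance $\epsilon$. This is a
contradiction.
\end{proof}

\subsection{Learners and a Hardness Assumption}

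Our distributions are given by \emph{tables}: finite lists of rational points, possibly with repeats, together with
their masses. A \emph{learner of size $T$} is a randomized circuit of size $T$ that receives the table, adaptively
requests the labels of entries, and outputs a label for every entry. A pool-based algorithm with running time $t$
yields a learner whose size is polynomial in $t$ and the length of the table, since the learner can draw the pool
itself. For both of our classes, a majority vote of consistent hypotheses gives a polynomial-size learner that
succeeds with constant probability from $O(d/\epsilon)$ random labels~\cite{han16}.

Fix a rational $\theta\in(0,1)$ and an integer $\Delta\ge1$. A 3-CNF formula is \emph{far} if no assignment satisfies
more than a $1-\theta$ fraction of its clauses. The problem $\gap_N$ is to tell satisfiable formulas from far ones,
given $N$ variables and $\Delta N$ clauses. The following is the non-uniform form of the gap exponential time
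hypothesis~\cite{din16,mr17}.

\begin{assumption}[Gap-ETH]\label{as:eth}
There are $\theta$, $\Delta$ and $c_0>0$ such that, for all large $N$, no circuit of size $2^{c_0N}$ solves $\gap_N$.
\end{assumption}

We will need hard distributions over formulas. These come from the following standard lemma, which is proved in the
appendix.

\begin{lemma}\label{lem:minimax}
Let $Y,Z\subseteq\{0,1\}^s$ be disjoint and nonempty. Suppose that for all distributions $\mu$ on $Y$ and $\nu$ on
$Z$, some circuit of size at most $T$ has acceptance probability under $\mu$ at least $1/5$ higher than under $\nu$.
Then a circuit of size $\poly(s,T)$ accepts all of $Y$ and rejects all of $Z$.
\end{lemma}

\section{A Lower Bound for Efficient Learners}

We can now state the main result. For constants $K$ and $C$, call a table \emph{benign} if it has at most
$(d/\epsilon)^C$ bits and its distribution is $(Q,\epsilon/K,(\epsilon/d)^C)$-easy, where
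\[ Q=2d\ \text{ for monotone disjunctions},\qquad Q=Cd\log(d/\epsilon)\ \text{ for linear separators}. \]
By Lemma~\ref{lem:split}, the class then has splitting index $(1/Q,\epsilon/K,(\epsilon/d)^C)$.

\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{as:eth} holds. For every $K\ge1$ there are $c,C>0$ with the following property. Let $\HH$ be
the monotone disjunctions or the linear separators in dimension $d$, let $\epsilon\le c$, and let
$d/\epsilon\le T\le2^{cd}$. For every learner of size $T$ that requests at most
\[ \frac{c\,d}{\epsilon\log T} \]
labels, there are a benign table and a target in $\HH$ on which its error exceeds $\epsilon$ with probability
greater than $1/2$.
\end{theorem}

For example, take $\epsilon=2^{-cd/2}$ and $T=2^{cd}$. Then $2d$ labels suffice for disjunctions, while learners of
size $T$ need $2^{\Omega(d)}$. A weaker assumption still gives a nearly passive lower bound.

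\begin{corollary}\label{cor:np}
Suppose $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. For every $K\ge1$ there is $C$ such that the following holds for
both classes and all constants $a>0$ and $\eta\in(0,1)$. With $\epsilon=d^{-a}$, no family of polynomial-size
learners using $d^{1-\eta}/\epsilon$ labels reaches error $\epsilon$ with probability at least $1/2$ on all benign
tables and all targets.
\end{corollary}

\subsection{Hiding a Good Query Point}

Choose a constant $r$ for which $\gamma:=(1-\theta)^r\le1/(240K)$, and put $\alpha:=7^{-r}$. Let $M=2^\ell\ge16$,
$n:=N+\ell$ and
\[ \beta:=\gamma\alpha/M. \]
We use $n$ Boolean variables: the $N$ variables of a formula, and $\ell$ more that spell out an index $j\in[M]$. A
\emph{term} is a set of literals, and it is satisfied when all of them are true. Let $A_j$ be the term of $\ell$
literals stating that the index is $j$.

Given formulas $\phi_1,\ldots,\phi_M$, we form a list of terms for each $\phi_j$. Choose an ordered $r$-tuple of its
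clauses. For each chosen clause, choose one of the seven ways to give truth values to its three literals that make it
true. The resulting term consists of the literals asserting these values, together with $A_j$. Repeated and
contradictory terms stay in the list, so all $M$ lists have the same length. Consider an assignment that has index
$j$ and satisfies a fraction $s$ of the clauses of $\phi_j$. It satisfies exactly a fraction $(s/7)^r$ of list $j$,
and no term of any other list. In particular,
\begin{equation}\label{eq:far}
\text{an assignment whose index points to a far formula satisfies at most a $\beta$ fraction of all terms.}
\end{equation}

The next lemma turns these lists into data. The \emph{bulk} points will carry nearly all of the mass, and the
\emph{probes} are there to be queried.

\begin{lemma}\label{lem:gadget}
For either class, in dimension $2n$, there is a hypothesis $h_0$ and a circuit of size $\poly(n,M)$ that maps
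$\phi_1,\ldots,\phi_M$ to equally long lists of bulk points $P_1,\ldots,P_M$ and lists of probes
$R_0,R_1,\ldots,R_M$, such that the following hold for every $i\in[M]$.
\begin{itemize}
\item[(a)] If $\phi_i$ is satisfiable, then some hypothesis differs from $h_0$ on an $\alpha$ fraction of $P_i$ and
agrees with $h_0$ on every list other than $P_i$ and $R_i$.
\item[(b)] If $\phi_j$ is far for all $j\ne i$, then there is a deterministic strategy making $q$ queries to $R_0$
and $R_i$ such that any two hypotheses giving the same answers differ on at most a $2\beta$ fraction of all bulk
points.
\end{itemize}
Here $q\le3n+1$ for disjunctions and $q=O(n\log(nM))$ for linear separators.
\end{lemma}

We give the proof for disjunctions here, and the proof for linear separators in Section~\ref{sec:linear}.

\begin{proof}[Proof for monotone disjunctions]
The $2n$ coordinates are the literals, so that every term is a point. Let $P_j$ be the list of terms of $\phi_j$. Let
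$R_0$ contain each complementary pair $\{\lambda,\bar\lambda\}$ and each set $\{\lambda,\bar\lambda\}\cup\{\lambda'\}$.
Let $R_j$ contain $A_j$ and each set $A_j\cup\{\lambda'\}$. The hypothesis $h_0$ is the disjunction of all
coordinates, and it labels all of these points positive.

For (a), take an assignment with index $i$ that satisfies $\phi_i$, and let $I$ be its set of false literals. A point
is negative exactly when, as a term, it is satisfied. This holds for an $\alpha$ fraction of $P_i$. It holds for no
point that contains a complementary pair, or contains $A_j$ for some $j\ne i$.

For (b), let the target be $I$. Query the $n$ complementary pairs and $A_i$. If one of these points $x$ is negative,
then $x\cup\{\lambda'\}$ is positive exactly when $\lambda'\in I$, so $2n$ more queries identify $I$. Otherwise $I$
meets every complementary pair, and so some assignment makes all literals outside $I$ true. Every negative bulk point
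is a term satisfied by this assignment. None lies in $P_i$, because $I$ meets $A_i$. So if there are any, the index of
the assignment is not $i$, and by~\eqref{eq:far} they make up at most a $\beta$ fraction of the bulk. Two such
hypotheses differ on at most a $2\beta$ fraction.
\end{proof}

\subsection{From Learners to Circuits}

One copy of this construction will force about $1/\epsilon$ queries. To gain the factor $d/\log T$, we place
independent copies on disjoint coordinates. The resulting reduction needs no assumption.

\begin{theorem}\label{thm:reduction}
Given $\theta,\Delta,K$, there are $c_1,C_1,C>0$ such that the following holds for both classes. Let
$\epsilon\le c_1$ and $d\ge2(N+\log(1/\epsilon))$. Suppose a learner of size $T$ requests at most
\[ \frac{c_1d}{\epsilon\,(N+\log(1/\epsilon))} \]
labels, and reaches error $\epsilon$ with probability at least $1/2$ on all benign tables and all targets. Then
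$\gap_N$ has a circuit of size $(Td/\epsilon)^{C_1}$.
\end{theorem}

\begin{proof}
Put $c_1=\alpha/32000$. Let $M$ be the power of two with
\[ \frac{\alpha}{80M}<\epsilon\le\frac{\alpha}{40M}, \]
and let $B=\lfloor d/(2n)\rfloor$. Then $M\ge16$, $n\le N+\log(1/\epsilon)$ and $B\ge d/(4n)$. Hence the learner
requests at most $BM/100$ labels.

Fix any distribution $\mu$ on satisfiable formulas and any distribution $\nu$ on far formulas. A \emph{random copy}
is built as follows. Draw $i$ uniformly from $[M]$, draw $\phi_i\sim\mu$, and draw the other $\phi_j$ independently
from $\nu$. Apply Lemma~\ref{lem:gadget}, and take the hypothesis given by part~(a). A \emph{random instance} consists
of $B$ independent random copies on disjoint coordinates, with the points padded by zeros. In both classes, a
hypothesis acts on these points as an arbitrary choice of one hypothesis per copy. So the $B$ hypotheses together
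form a target in $\HH$. We spread mass $1-\beta$ evenly over all bulk entries and mass $\beta$ evenly over all probe
entries.

\paragraph{Every such table is benign.} Run the strategy of Lemma~\ref{lem:gadget}(b) in each copy. This takes $Bq$
queries, which is at most $2d$ for disjunctions and $O(d\log(d/\epsilon))$ for linear separators. Two hypotheses
giving the same answers are within distance $2\beta+\beta\le240\gamma\epsilon\le\epsilon/K$. Since
$\beta=\Theta(\epsilon)$, the table has $\poly(d/\epsilon)$ bits and each probe has mass at least
$1/\poly(d/\epsilon)$. These bounds fix $C$.

\paragraph{A test for formulas.} Given a formula $\phi$, draw $b\in[B]$ and $i\in[M]$ uniformly. Make every copy other
than $b$ a random copy. In copy $b$, set $\phi_i=\phi$ and draw the other formulas from $\nu$. Run the learner on the
resulting table. Answer its queries in copy $b$ by $h_0$, and its queries in the other copies by their own hypotheses.
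Accept if either of the following happens in copy $b$:
\begin{enumerate}
\item[(i)] one of the first $\lfloor M/10\rfloor$ queries to this copy is an entry of $P_i$ or $R_i$;
\item[(ii)] $i$ is the only index $j$ such that the output differs from $h_0$ on more than an $\alpha/2$ fraction
of $P_j$.
\end{enumerate}

If $\phi\sim\nu$, then all formulas of copy $b$ are independent draws from $\nu$. So $i$ is independent of $b$, the
table and the run. The test accepts with probability at most $1/10+1/M\le1/5$.

If $\phi\sim\mu$, then the table is that of a random instance. Consider the \emph{true run}, which uses the same coins
but is answered by the target of this instance in all copies. The copies are identically distributed, so $b$ is
independent of the instance and the true run. Call a copy \emph{good} if the true run makes at most $M/10$ queries to
it and mislabels less than an $\alpha/(2M)$ fraction of its bulk. At most $B/10$ copies fail the first condition.
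When the true run has error at most $\epsilon$, it mislabels at most a $2\epsilon\le\alpha/(20M)$ fraction of the
whole bulk, so at most $B/10$ copies fail the second. Therefore copy $b$ is good with probability at least
$\frac12\cdot\frac45=\frac25$.

We claim that the test accepts whenever copy $b$ is good. By Lemma~\ref{lem:gadget}(a), the two runs coincide up to
the first query to $P_i$ or $R_i$ in copy $b$. If there is such a query, then (i) holds. If there is none, the two
runs have the same output, and it mislabels less than an $\alpha/2$ fraction of each $P_j$ in copy $b$. The target
differs from $h_0$ on an $\alpha$ fraction of $P_i$ and nowhere on the other $P_j$, so (ii) holds.

The two acceptance probabilities thus differ by at least $1/5$. By averaging, we can fix all random choices of the
test, including the formulas other than $\phi$ and the labels of the other copies, and keep this difference. What
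remains is a circuit of size $\poly(Td/\epsilon)$ with input $\phi$. As $\mu$ and $\nu$ were arbitrary,
Lemma~\ref{lem:minimax} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $N=\lceil(2C_1/c_0)\log T\rceil$. Since $T\ge d/\epsilon$, we have $N+\log(1/\epsilon)=O(\log T)$. For $c$ small
enough, $N$ is large enough for Assumption~\ref{as:eth}, and the conditions of Theorem~\ref{thm:reduction} on
$\epsilon$, $d$ and the number of labels hold. A learner that succeeds on all benign tables and all targets would then
give a circuit for $\gap_N$ of size at most $T^{2C_1}\le2^{c_0N}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:np}]
By the PCP theorem~\cite{almss98}, there is a constant $\theta$ for which it is NP-hard to tell satisfiable 3-CNF
formulas from far ones. By repeating clauses and adding unused variables we may take $\Delta=1$. Apply
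Theorem~\ref{thm:reduction} with $d=\lceil N^{2/\eta}\rceil$. Then $N+\log(1/\epsilon)=o(d^\eta)$, so for large $N$
the supposed learners give polynomial-size circuits for $\gap_N$.
\end{proof}

\paragraph{Remark 1:} Sampling is not the obstacle for disjunctions. If the table has $m$ entries, let $\pi$ omit each
coordinate independently with probability $1/(2m)$. Then $\log(1/\pi(h))\le d\log(2m)=O(d\log(d/\epsilon))$ for every
$h$. To sample from $\pi|_V$, discard the coordinates that occur in negative examples, draw the others from $\pi$, and
reject if a positive example is missed. This succeeds with probability at least $1/2$.

\section{Proof of Lemma~\ref{lem:gadget} for Linear Separators}\label{sec:linear}

We use $n+1\le2n$ coordinates, write $w=(w_0,w_1,\ldots,w_n)$, and identify a data point with the linear form it
defines on $w$. Assignments will sit near the corners of the cube $\{w: w_0=1,\ |w_k|\le1\}$. The probes in $R_0$ must
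not separate these corners, and yet they must locate any $w$ that lies well outside the cube. We first describe the
procedure that does this.

Let $\kappa\in(0,1)$ and let $f\in\R^m$ be nonzero. Call $f$ \emph{nearly positive} if all its entries exceed
$-\kappa\|f\|_\infty$, \emph{nearly negative} if $-f$ is nearly positive, and \emph{mixed} otherwise. For an even
integer $L$, a \emph{comparison} asks whether $tf_j+(1-t)f_k$ is positive, zero or negative, where
$t\in\{0,1/L,\ldots,1\}$. A vector with positive entries gives the same answer to every comparison. A mixed vector, on
the other hand, can be recovered almost exactly.

\begin{lemma}\label{lem:compare}
Let $L\ge8/\kappa$. There is a deterministic procedure making $O(m\log L)$ comparisons such that, if $f$ and $f'$ give
the same answers, then
\begin{itemize}
\item[(a)] they are both zero or both nonzero;
\item[(b)] it is not the case that one is nearly positive and the other nearly negative; and
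\item[(c)] if $f$ is mixed and $\|f\|_\infty=1$, then $\|f-\sigma f'\|_\infty\le48/(\kappa L)$ for some $\sigma>0$.
\end{itemize}
\end{lemma}
\begin{proof}
First ask for the sign of every entry. This gives (a). If the two strict signs do not both occur, stop; then (b) holds
and $f$ is not mixed.

Otherwise hold a tournament. Using $t=1/2$, compare a positive entry with a negative one, and discard the one of
smaller magnitude, breaking ties in a fixed way. Compare the winner with a remaining entry of the opposite sign, and
continue until there is none. The magnitude of the winner never decreases, so the last winner $f_j$ is at least as
large in magnitude as every entry of the opposite sign. By symmetry, suppose $f_j>0$. The same conclusions hold for
$f'$, so neither vector is nearly negative. This gives (b).

For a positive entry $v$ and a negative entry $-u$, the function $tv-(1-t)u$ has its root at $u/(u+v)$. Binary search
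places this root in one of the intervals $[a/L,(a+1)/L)$, with $a$ an integer, using $O(\log L)$ comparisons. Do this
for $f_j$ against every negative entry, and let $f_k$ be a negative entry whose interval is highest. Then do it for
every positive entry against $f_k$. This ends the procedure.

For (c), rescale $f'$ so that $f'_j=f_j\le1$. In the first round of searches all roots are at most $1/2$, and
$u=f_j\,t/(1-t)$ is a $4$-Lipschitz function of the root $t\in[0,1/2]$. So corresponding negative entries of $f$ and
$f'$ differ by at most $4/L$. As $f$ is mixed, it also follows that $|f_k|\ge\kappa-4/L\ge\kappa/2$.

Now let $u=|f_k|$ and $u'=|f'_k|$. Let $v,v'$ be corresponding positive entries, with roots $t,t'$ in the second round.
Then $u/t=u+v\le2$, so $t\ge\kappa/4$ and $t'\ge t-1/L\ge\kappa/8$. From $v=u(1/t-1)$ we get
\[ |v-v'|\ \le\ \frac{u\,|t-t'|}{t\,t'}+\frac{|u-u'|}{t'}\ \le\ \frac{16}{\kappa L}+\frac{32}{\kappa L}. \qedhere \]
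\end{proof}

An approximation to $w$ determines the labels only of points that are not too close to its boundary. We therefore
perturb the bulk points, using the following lemma. Its proof is in the appendix.

\begin{lemma}\label{lem:perturb}
Let $\omega=\beta/(200(n+1))$. There is a list $G$ of rational vectors in $\R^{n+1}$, with $\poly(n/\beta)$ bits in all
and $\|g\|_1\le1/32$ for each $g\in G$, such that the following holds. If $\|w\|_\infty\ge1/2$, then any interval of
length $\omega$ contains $\ip{g}{w}$ for at most a $\beta$ fraction of $g\in G$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:gadget} for linear separators]
Write assignments as $v\in\{\pm1\}^n$, and let the literal $\lambda=(k,s)$ state that $v_k=s$. For each literal
$\lambda$, index $j$, term $S$ and vector $g\in G$, define the forms
\[ a_\lambda(w)=w_0-s\,w_k,\qquad
   e_j(w)=\frac1n\Big(\sum_{\lambda\in A_j}a_\lambda(w)-\frac{w_0}{2}\Big),\qquad
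   p_{S,g}(w)=\sum_{\lambda\in S}a_\lambda(w)-\frac{w_0}{4}+\ip{g}{w}. \]
Let $\kappa=1/(64n)$, and let $L$ be the least even integer with $L\ge96(2n+1)/(\kappa\omega)$. The lists are as
follows, where $t$ ranges over $\{0,1/L,\ldots,1\}$.
\begin{itemize}
\item $P_j$ consists of the forms $p_{S,g}$, for all terms $S$ in the list of $\phi_j$ and all $g\in G$.
\item $R_0$ consists of the forms $\pm(t\,a_\lambda+(1-t)\,a_{\lambda'})$.
\item $R_j$ consists of the forms $\pm(t\,e_j+(1-t)\,a_\lambda)$.
\end{itemize}
The list $G$ does not depend on the formulas and is built into the circuit. Let $h_0$ be given by $(1,0,\ldots,0)$. All
the forms $a_\lambda$, $e_j$ and $p_{S,g}$ are positive there.

\medskip
For (a), let $v$ have index $i$ and satisfy $\phi_i$. Put $\xi=1/(16n)$ and $w=(1,(1-\xi)v)$. Then $a_\lambda(w)$ is
$\xi$ for true literals and $2-\xi$ for false ones. So all $a_\lambda(w)$ are positive, as is $e_j(w)$ for $j\ne i$.
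Hence $w$ agrees with $h_0$ on $R_0$ and on these $R_j$. If $v$ satisfies $S$, then
$p_{S,g}(w)\le n\xi-1/4+1/32<0$. If not, then $p_{S,g}(w)\ge2-\xi-1/4-1/32>0$. So the negative bulk points are an
$\alpha$ fraction of $P_i$ and nothing else.

\medskip
For (b), let $f(w)\in\R^{2n+1}$ list the values $a_\lambda(w)$ and $e_i(w)$. A comparison on $f(w)$ can be answered
with two queries, to a probe and to its negative. The strategy runs the procedure of Lemma~\ref{lem:compare}, so
$q=O(n\log L)=O(n\log(nM))$. We use the norm
\[ \|w\|\ :=\ |w_0|+\max_{k\ge1}|w_k|\ =\ \max_\lambda|a_\lambda(w)|. \]
Since $\ell\le n-1$, we have $|e_i(w)|\le\|w\|$, and so $\|f(w)\|_\infty=\|w\|$. Also
$|p_{S,g}(w)|\le(2n+1)\|w\|$.

Let $w$ and $w'$ give the same answers. If one is zero then so is the other. Otherwise, by
Lemma~\ref{lem:compare}(b), there are two cases.

\paragraph{Case 1: one of $f(w)$ and $f(w')$ is mixed.} Say it is $f(w)$. Positive scaling does not change labels, so
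by Lemma~\ref{lem:compare}(c) we may assume $\|w\|=1$ and $\|w-w'\|\le48/(\kappa L)$. If $w$ and $w'$ disagree on
$p_{S,g}$, then
\[ |p_{S,g}(w)|\ \le\ \frac{48(2n+1)}{\kappa L}\ \le\ \frac\omega2. \]
For fixed $S$, this puts $\ip{g}{w}$ in an interval of length $\omega$. Since $\|w\|_\infty\ge1/2$,
Lemma~\ref{lem:perturb} shows that $w$ and $w'$ disagree on at most a $\beta$ fraction of the bulk.

\paragraph{Case 2: both are nearly positive, or both are nearly negative.} It is enough to show that when $f(w)$ is
nearly positive, $p_{S,g}(w)\le0$ for at most a $\beta$ fraction of the bulk. Applying this to $w$ and $w'$, or to $-w$
and $-w'$, then gives the bound $2\beta$.

Scale so that $\|w\|=1$. Then every entry of $f(w)$ exceeds $-\kappa$, and some $a_\lambda(w)$ equals $1$. Therefore
$2w_0=a_\lambda(w)+a_{\bar\lambda}(w)>1-\kappa$, which gives $w_0>0.49$. Suppose $p_{S,g}(w)\le0$, where $S$ is a term
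of $\phi_j$. For every $U\subseteq S$,
\[ \sum_{\lambda\in U}a_\lambda(w)\ \le\ \frac{w_0}{4}+\frac1{32}+2n\kappa\ =\ \frac{w_0}{4}+\frac1{16}\ <\ 0.38\,w_0. \]
Taking $U=A_j$ gives $e_j(w)<-0.12\,w_0/n<-\kappa$, and so $j\ne i$. Taking $U=\{(k,s)\}$ gives $s\,w_k>0$. So $S$ is
satisfied by the assignment formed by the signs of $w_1,\ldots,w_n$, with zeros read as $+1$. This assignment does not
depend on $S$, and its index is $j\ne i$. The claim now follows from~\eqref{eq:far}.
\end{proof}

\paragraph{Remark 2:} The hard targets need not have unusually small prior mass. The inequalities in the proof of (a)
hold throughout a ball of radius $\xi/2$ about $w$ in the norm $\|\cdot\|$. This ball has standard Gaussian mass
$n^{-O(n)}$, and linear separators label the points of one copy in $(nM)^{O(n)}$ ways. By choosing in each copy the
labeling that takes up most of the ball, we obtain a target whose labeling of the table has Gaussian mass
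$2^{-O(d\log(d/\epsilon))}$.

\section{Priors for Linear Separators}

We now turn to the term $\log(1/\pi(h^*))$ in~\eqref{eq:dbal}. For a pool $X\subset\Z^d$, we take $\pi(h^*)$ to be the
mass of the separators that label $X$ as $h^*$ does. The prior may depend on $X$ in any way.

Our assumption concerns noisy polynomial interpolation, which was introduced by Naor and Pinkas~\cite{np99}. Consider
$m$ lists, each of $J$ independent uniform elements of $\F_p$. To \emph{plant} a polynomial, draw a uniform polynomial
$P$ of degree less than $k$, and replace a random entry of the $t$-th list by $P(t)$, for $t=1,\ldots,m$.

\begin{assumption}\label{as:npi}
There is $c\in(0,1]$ such that the following holds for all large $k$, with $J=2^{k^2}$. For every $m\le2^k$ and every
prime $p\le2^{2^k}$, no circuit of size $J^{k^c}$ distinguishes planted from uniform lists with advantage greater than
$1/k$.
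\end{assumption}

Bleichenbacher and Nguyen~\cite{bn00} attack this problem by a meet-in-the-middle search, which takes time
$J^{\Omega(k)}$, and by lattice reduction, which is effective when the lists are short relative to $\log p$. Our lists
are far longer. The decisional form and this choice of parameters are ours, and we do not know how to derive the
assumption from a more standard one.

An \emph{online learner} is given $X$ in advance. It is then shown points of $X$ one at a time, and predicts each label
before seeing it. The halving algorithm makes $O(d\log|X|)$ mistakes.

\begin{theorem}\label{thm:online}
Suppose Assumption~\ref{as:npi} holds. For large $k$, let $\ell=\lfloor k^{c/2}\rfloor$ and $d=k\ell+2$. There is a
distribution over pools $X\subset\Z^d$ of $2^{O(k^2\ell)}$ bits, target separators, and sequences of $2^\ell$ points of
$X$, on which every online learner of size at most $\frac12\,2^{k^{2+c}}$ makes at least $2^\ell/3$ mistakes in
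expectation.
\end{theorem}

Here $d\log|X|=O(k^4)$, and the size allowed to the learner exceeds every polynomial in the length of $X$. The proof
runs one hard sequence, and then runs a second one on the same coordinates at a much finer scale. The points of the
second sequence have to cancel the coarse part of the target, and this would ordinarily reveal the labels of the first.
We mask what they reveal with $k$ new coordinates. So the number of mistakes doubles while the dimension grows by only
$k$.

\begin{proof}
An instance of level $i\le\ell$ has fixed directions $u_1,\ldots,u_{2^i}\in\Z^{1+ik}$. Its random parts are a vector
$W\in\Z^{1+ik}$, lists of integers $O_t$, and offsets $b_t\in O_t$. Its labels are
$y_t=\mathrm{sign}(\ip{u_t}{W}-b_t)$. We maintain that $\ip{u_t}{W}\ne b_t$, and that $\ip{u_t}{W}$ and all entries of
$O_t$ are less than $\Lambda_i$ in magnitude, where $\Lambda_0=2$ and $\Lambda_{i+1}=3J\Lambda_i^2$. At level $0$ we take
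$u_1=1$, $O_1=(0)$, $b_1=0$ and $W$ uniform in $\{\pm1\}$.

To build level $i+1$, take two independent instances $(W,O,b)$ and $(W',O',b')$ of level $i$. Write $\Lambda=\Lambda_i$
and fix a prime $p\in[\Lambda,2\Lambda]$. Since $\log\Lambda_i\le2^i\log(6J)$, we have $p\le2^{2^k}$ for large $k$. Draw
$Z$ uniformly from $\{0,\ldots,p-1\}^k$, and put
\[ v_t=(1,t,\ldots,t^{k-1}),\qquad s_t=\ip{u_t}{W}+\ip{v_t}{Z}. \]
Then $|s_t|\le\Lambda+pk2^{\ell k}<pJ$. Let $L_t$ be a list of $J$ uniform residues in $\{0,\ldots,p-1\}$, with a random
entry replaced by $s_t\bmod p$. Let $\tilde L_t$ list the $2J^2$ integers $a+jp$ with $a\in L_t$ and $-J\le j<J$. It
contains $s_t$.

The new vector is $(\Lambda W+W',\,\Lambda Z)$. The new sequence has two halves, each indexed by $t=1,\ldots,2^i$:
\begin{center}
\begin{tabular}{lllll}
 & direction & list & offset & inner product minus offset\\ \hline
first half & $(u_t,0)$ & $\Lambda O_t$ & $\Lambda b_t$ & $\Lambda(\ip{u_t}{W}-b_t)+\ip{u_t}{W'}$\\
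second half & $(u_t,v_t)$ & $\Lambda\tilde L_t+O'_t$ & $\Lambda s_t+b'_t$ & $\ip{u_t}{W'}-b'_t$
\end{tabular}
\end{center}
Here the sum of two lists is the list of all pairwise sums. Since $|\ip{u_t}{W'}|<\Lambda$, the last column is nonzero,
and the labels are $y_t$ in the first half and $y'_t$ in the second. The new inner products and list entries have
magnitude at most $\Lambda pJ+\Lambda<\Lambda_{i+1}$.

Every list at every level has at most $(2J^2)^\ell$ entries, of $O(2^k)$ bits each. So one step of the construction, given
its random choices, can be carried out by a circuit of size $\Gamma=2^{O(k^2\ell)}$. We claim that at level $i$, for every
$t$, no circuit of size $J^{k^c}-i\Gamma$ predicts $y_t$ with probability greater than $1/2+i/k$ from the lists
$O_1,\ldots,O_{2^i}$, the offsets $b_1,\ldots,b_t$ and the labels $y_1,\ldots,y_{t-1}$. This is clear at level $0$. Assume
it at level $i$, and consider a predictor at level $i+1$.

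\paragraph{Case 1: the position is in the second half.} By averaging, fix $(W,O,b)$, $Z$ and the lists $L_t$, all of which
are independent of the primed instance. The input of the predictor can then be computed from the corresponding input for
the primed instance. By induction it succeeds with probability at most $1/2+i/k$.

\paragraph{Case 2: the position is in the first half.} The input of the predictor and the label to be predicted are
determined by the two instances of level $i$ and the lists $L_t$. Condition on these two instances. The lists $L_t$ are then
planted lists as in Assumption~\ref{as:npi}, with the $t$-th shifted by the constant $\ip{u_t}{W}$ modulo $p$. So replacing
them by uniform lists changes the probability of success by at most $1/k$. After this replacement, the lists of the second
half are independent of $(W,O,b)$ and can be fixed by averaging. We are left with a predictor for level $i$. The original
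probability of success was therefore at most $1/2+(i+1)/k$.

\medskip
This proves the claim. Now take an instance of level $\ell$. Let $X$ consist of the points $(u_t,-o)$ with $o\in O_t$, let
the target be $(W,1)$, and present the points $(u_t,-b_t)$ in order. For large $k$ we have
$(\ell+1)\Gamma\le\frac12J^{k^c}$ and $\ell/k\le1/6$. By the claim, each prediction is wrong with probability at least
$1/3$.
\end{proof}

\begin{corollary}\label{cor:prior}
Suppose Assumption~\ref{as:npi} holds. Let each pool $X$ be assigned a prior $\pi$ over linear separators, and suppose that
a polynomial-time algorithm, given $X$ and any labeled subset whose version space $V$ has positive mass, samples from $\pi|_V$
to within total variation distance $1/10$. Then there are pools of arbitrarily large dimension $d$, and targets $h^*$, for
which
\[ \log\frac1{\pi(h^*)}\ \ge\ \exp\left((d\log|X|)^{\Omega(1)}\right). \]
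\end{corollary}
\begin{proof}
Use the instances of Theorem~\ref{thm:online}. We may assume that every target has positive mass. Predict each label with a
sample from the current version space $V_{t-1}$. An exact sample errs with probability
$1-\pi(V_t)/\pi(V_{t-1})\le\ln(\pi(V_{t-1})/\pi(V_t))$. Summing over $t$, the expected number of mistakes is at most
$\ln(1/\pi(h^*))+2^\ell/10$. So $\ln(1/\pi(h^*))\ge2^\ell/5$ on some instance, while $d\log|X|=O(k^4)$.
\end{proof}

\section*{Appendix: Proof Details}

\subsection*{Proof of Lemma~\ref{lem:minimax}}

Consider the finite zero-sum game in which one player picks a circuit $F$ of size at most $T$, the other picks
$(y,z)\in Y\times Z$, and the payoff is $F(y)-F(z)$. A mixed strategy of the second player matters only through its two
marginals, so the value of the game is at least $1/5$. By the minimax theorem there is a distribution over circuits with
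\[ \min_{y\in Y}\E\,F(y)\ \ge\ \max_{z\in Z}\E\,F(z)+\frac15. \]
By Hoeffding's inequality and a union bound over the $2^s$ inputs, some list of $O(s)$ of these circuits has an average that
is within $1/20$ of $\E\,F$ on every input. Comparing this average with a fixed threshold separates $Y$ from $Z$. \qed

\subsection*{Proof of Lemma~\ref{lem:perturb}}

Let $s=\lceil2/\beta\rceil\le3/\beta$. Draw the entries of $g$ independently and uniformly from
$\{1,\ldots,s\}/(32s(n+1))$, so that $\|g\|_1\le1/32$. Suppose $|w_k|\ge1/2$, and condition on all entries of $g$ but $g_k$.
The $s$ possible values of $\ip{g}{w}$ are at least $1/(64s(n+1))>\omega$ apart. So an interval of length $\omega$ contains
$\ip{g}{w}$ with probability at most $1/s\le\beta/2$.

The sets $\{g:\ip{g}{w}\in[a,b]\}$ are intersections of two affine halfspaces, and so have VC dimension $O(n)$. By uniform
convergence~\cite{vc71}, some sample $G$ of $\poly(n/\beta)$ vectors gives each of these sets a frequency within $\beta/2$ of
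its probability. \qed

\end{document}
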